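# The Capacity of Testable Random Number Generators with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A testable random number generator watches the entropy of its source, so that its output stays random when the source is attacked. We determine how fast such a generator can run with $s$ bits of memory. In our model samples are independent and the healthy distribution is unknown. An attacker may replace it by any other distribution at any time, both chosen in advance and independently of the public coins.

For error $2^{-\lambda}$ with $\lambda\le s$, and lifetimes between $s^{10}$ and $2^\lambda$, we give an explicit capacity for every source. One generator attains it for all sources. On alphabets of size $k$ with $s\le k\le 2^\lambda$, no generator exceeds it on all relabelings of a source. Both statements hold up to $O(1)$ bits per sample and polylogarithmic factors in memory.

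With the same slack, and for polylogarithmic $\lambda$, extracting $R$ bits per sample from all sources with Rényi entropy $H_\alpha\ge R$ takes memory $2^{2R/(2+\alpha)}$ for $1<\alpha\le2$, and $2^{R/2}$ for $\alpha\ge2$. Extracting the Shannon entropy of all sources on $k$ symbols takes memory $k^{2/3}$.

**Keywords:** Random Number Generators, Collision Entropy, Memory Lower Bounds, Anomaly Detection

## 1 Introduction

### 1.1 Testable Generators

A physical source of randomness can fail or be manipulated. Bucci and Luzzi [BL05] proposed to make the source stateless, so that its samples are independent, and to test it while it runs. When its entropy falls, the generator slows down or stops.

Skórski [Sko] studied how quickly a collision entropy estimator can notice such a fall. He observed that the relevant scale is $2^{H_2/2}$, which depends on the entropy rather than on the alphabet. The purpose of the estimator is to let the generator produce secure bits, and we study that task as a whole.

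### 1.2 Extracting Randomness under Attack

> **Capacity of a testable generator:** How many bits per sample can a device with $s$ bits of memory extract from an unknown stateless source, if its output must remain random whenever and however the distribution is replaced?

**Known techniques.** The direct design buffers a window of samples, estimates their entropy, and hashes them. The buffer is as long as the sample that the estimator needs. This is about $2^{H_2/2}$ for collision entropy [AOST15, Sko]. For Shannon entropy, which can be much larger, it is $k/\log k$ on $k$ symbols [VV11, WY16].

Algorithm 1 measures the entropy only once. Afterwards it checks that the distribution has not moved.

**Algorithm 1: Testable generator** (details in Section 3.1)

1. Hash the samples to a smaller alphabet, and start several *monitors*.
2. Let each monitor survey the source and record its most frequent symbols, both overall and within a random subset of the alphabet.
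3. Cut the remaining stream into alternating *test blocks* and *payloads*.
4. Let each monitor store digests of the first two test blocks. It dies when a later test block fails to match them.
5. Use the first payloads to give each monitor an entropy estimate.
6. Hold each later payload until the next test block ends. Hash it to the length allowed by the best living monitor, and output the result.

**Why it works.** An attack that lowers the entropy of rare symbols creates extra collisions. Collisions among frequent symbols mask them. The generator cannot remember the $m$ most frequent symbols when $m>s$. It can remember those in an $s/m$ fraction of the alphabet, and look for the attack there.

### 1.3 Our Contribution

Let $2^{-\lambda}$ be the permitted error and $N$ the lifetime in samples. Security and rate are defined in Section 2. Sort the source probabilities as $p_1\ge\dots\ge p_k$, and put

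$$c_p(m)=\sum_{i>m}p_i^2,\qquad K_p(s)=\max_{m\ge s}\ \min\left\{\frac{s^3}{\lambda m},\ \sqrt{\frac{s^3}{\lambda m\,c_p(m)}}\right\}.$$

Here $m$ is real, and $c_p(m)$ is the collision probability left after removing the $m$ most likely symbols. Define

$$H^{[K]}(p)=\sum_i p_i\log\min\{1/p_i,K\},\qquad \mathrm{Cap}(p,s)=H^{[K_p(s)]}(p).$$

**Theorem 1.** *Let $2\le\lambda\le s$ and $s^{10}\le N\le2^\lambda$.*

*(a) There is a secure generator with $O(s\log^{11}s)$ bits of memory whose rate on every $p$ is at least $\mathrm{Cap}(p,s)-O(1)$. It stays secure under any number of changes that are at least $3s\lceil\log s\rceil^{10}$ samples apart.*

*(b) Let also $s\le k\le2^\lambda$. For every secure generator with $s$ bits of memory and every $p$, there is a relabeling of $p$ on which the rate is at most $\mathrm{Cap}(p,s\log^{10}k)+O(1)$.*

The generator in (b) may know all the probabilities, though not which symbol carries which. By Lemma 1, the polylogarithmic gap in memory is worth only $O(\log\log k)$ bits of capacity.

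In the corollaries, $C$ is any sufficiently large constant (depending on $\alpha$ in the first), and $R$ or $k$ tends to infinity.

**Corollary 1 (Low entropy).** *Fix $1<\alpha\le\infty$ and put $\beta=\min\{\alpha,2\}$. Let $k\ge2^{R+1}$, $2^{10R}\le N\le2^\lambda$ and $\lambda\le2^{0.9R}$. Up to a factor polynomial in $R$, the least memory of a secure generator with rate at least $R-C$ on all $p$ with $H_\alpha(p)\ge R$ is*

$$\big(2^{2R}\lambda^{\beta}\big)^{1/(2+\beta)}.$$

So collision entropy is the weakest Rényi entropy promise under which birthday-scale memory suffices. Stronger promises save nothing in the exponent.

**Corollary 2 (High entropy).** *Let $1\le\Delta\le\log k$, $k^{10}\le N\le2^\lambda$ and $\lambda\le k^{0.9}$. Up to a factor polylogarithmic in $k$, the least memory of a secure generator with rate at least $H(p)-C$ on all $p$ with $H_2(p)\ge\log k-\Delta$ is*

$$\min\Big\{\sqrt{2^\Delta k\lambda},\ k^{2/3}\lambda^{1/3}\Big\}.$$

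*The case $\Delta=\log k$ covers all sources.*

| design | rate | memory | optimal among all generators |
|---|---|---|---|
| estimate in each window [AOST15, Sko] | $H_2$ | $2^{H_2/2}$ | yes, by Corollary 1 |
| estimate in each window [VV11, WY16] | $H$ | $k$ | no |
| **this work** | $H$ | $k^{2/3}$ | yes |
| **this work** | $H_\alpha$, $1<\alpha\le2$ | $2^{2H_\alpha/(2+\alpha)}$ | yes |
| **this work** | $\mathrm{Cap}(p,s)$ | $s$ | yes, for each $p$ up to relabeling |

Table 1: Rates up to $O(1)$ and memory up to logarithmic factors, for polylogarithmic $\lambda$.

### 1.4 Related works

**Entropy estimation.** Recent work gives instance-optimal and high-confidence bounds for collision estimation [Ada26, Sko26], and studies Shannon entropy estimation with limited memory [AMNW22, Str26]. These results concern a distribution that never changes.

**Extraction.** Elias's extractor [Eli72] and its streaming relatives [BCG09, ZB12] are designed for an unknown but fixed distribution. Barak, Shaltiel and Tromer [BST03] let an attacker influence the source, under a promise that its entropy stays high. We use public coins as they do, but assume nothing about the entropy after the attack. We know of no earlier rate–memory bound for this task.

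**Closeness testing.** The quantity $k^{2/3}\lambda^{1/3}$ also appears in the sample complexity of comparing two unknown distributions [BFR+13, CDVV14, DGK+21]. Streaming and two-party versions are studied in [DGKR19, AMN19]. Our monitors use the symbol splitting of [DK16] and, as in [DGKR19], a random subset of the alphabet.

The sample lower bounds for closeness do not apply here, because a long-running generator can hold a carefully chosen summary of $p$. Their usual hard source has half its mass on $k^{2/3}$ symbols and the rest spread evenly. By Theorem 1(a), memory about $k^{5/9}$ suffices for it. Our hard source for Corollary 2 has probabilities at every intermediate scale.

**Testing with limited communication.** Rahman and Wagner [RW12] and Hadar et al. [HLPS19] bound what a short message reveals by adding side information that turns one hypothesis into conditional independence. Lemma 5 uses this idea. Its new part is a construction that passes the attack's extra collisions along a ladder of frequency scales.

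### 1.5 Applications

We treat the two applications proposed in [Sko]: random number generators and the detection of DDoS attacks.

### 1.6 Organization

Section 2 fixes the model. Section 3 proves Theorem 1. Section 4 proves the corollaries and treats DDoS detection, and Section 5 lists what remains open.

## 2 Preliminaries

Logarithms are binary, except that the Kullback–Leibler divergence $D$ is in nats. We write $H$ for Shannon entropy, $H_\alpha(p)=\frac{\alpha}{1-\alpha}\log\|p\|_\alpha$, and $g(p)$ for the image of $p$ under a map $g$.

**Definition 1 (Source).** A source is a sequence of $N$ independent samples from an alphabet of size $k$. Their laws are fixed in advance. A *change* is a time at which the law differs from the preceding one.

**Definition 2 (Generator).** A generator with $s$ bits of memory has at most $2^s$ states. At each step it reads a sample, updates its state, and outputs a possibly empty bit string. Its rule may depend arbitrarily on the time and on public coins, which are independent of the source.

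**Definition 3 (Security and rate).** The *transcript* consists of the coins and the $N$ output strings. The *ideal transcript* replaces each output by a fresh uniform string of the same length. A generator is *secure* if the two are within total variation distance $2^{-\lambda}$ for every source with at most one change.

Its *rate on $p$* is $\frac1N\mathbb E\min\{\ell,NH(p)\}$, where $\ell$ is the total output length when all samples have law $p$. The minimum stops rare long outputs from inflating the mean.

We use the Chernoff, Hoeffding, Bernstein and McDiarmid inequalities, and two other standard facts. For laws on $K$ symbols,

$$|H(r)-H(q)|\le\|r-q\|_1\log K+1.\tag{1}$$

The leftover hash lemma [ILL89] applies to a variable whose point probabilities are at most $2^{-a}$. A pairwise independent hash of it to $b$ bits is within $2^{(b-a)/2}$ of uniform, jointly with the hash function.

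**Lemma 1.** *Let $s\ge\lambda$ and $t\ge1$. Then*

$$s\le\sqrt{s^3/\lambda}\le K_p(s)\le s^2/\lambda,\qquad tK_p(s)\le K_p(ts)\le t^3K_p(s).$$

*If $g$ is a uniformly random map to $K$ symbols, then $\mathbb EH(g(p))\ge H^{[K]}(p)-1$.*

*Proof.* We have $m\,c_p(m)\le1$, so $m=\sqrt{s^3/\lambda}$ gives the first lower bound. The upper bound follows from $m\ge s$. For the scaling bounds, replace $m$ by $tm$ in one direction and keep $m$ in the other. Finally, Jensen's inequality gives $\mathbb EH(g(p))\ge-\sum_ip_i\log(p_i+1/K)$. ∎

## 3 Main Result

We state four lemmas and derive the theorem from them. The two longer proofs, of Lemmas 2 and 5, close the section. We may assume that $s$ is large in (a) and that $k$ is large in (b), since otherwise the $O(1)$ terms make the claims trivial.

### 3.1 The generator

Put $L=\lceil\log s\rceil$, $n=sL^4$ and $T=sL^{10}$. Call a probability *negligible* if it is $O(2^{-5\lambda})$. All random choices below use public coins.

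Let $K_0$ be the least power of two that is at least $s^2$. Apply a uniformly random map $g$ into $\{0,\dots,K_0-1\}$ to every sample. There is one monitor for each pair of powers of two $(K,\rho)$ with $1\le K\le K_0$ and $\lambda/(2s)\le\rho\le1$. It sees the stream through $g_K=g\bmod K$. It also draws a set $\mathcal S$ that contains each of its $K$ symbols independently with probability $\rho$.

**Survey.** The monitor takes its symbols $x$ one at a time, and measures the frequency $\hat p_x$ on $s^6$ samples. It keeps:

- the set $\mathcal B$ of the $nL^2$ symbols with the largest estimates;
- the $n$ symbols of $\mathcal S\setminus\mathcal B$ with the largest estimates, together with $d_x=1+\lfloor K\hat p_x\rfloor$.

If there are fewer candidates, it keeps them all. Ties are broken in a fixed order. Other symbols of $\mathcal S\setminus\mathcal B$ have $d_x=1$. Each later occurrence of $x\in\mathcal S\setminus\mathcal B$ is sent to one of $d_x$ *cells* of its own, uniformly at random. Let $d$ be the total number of cells.

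**Digests.** After the survey, test blocks of length $nL^5$ alternate with payloads of length $T$. Payload $i$ follows test block $i$. In each test block take two disjoint batches with independent $\mathrm{Poisson}(n)$ lengths. We cut them at $2n$, which has a negligible effect. The *digest* of the block records:

- the frequencies of the symbols of $\mathcal B$ in the whole block;
- the number of *repeats* $\sum_{x\notin\mathcal B}(N_x-1)^+$, where $N_x$ counts $x$ in the first batch;
- the set of cells hit by each batch.

For two digests, let $U_c,U'_c$ and $V_c,V'_c$ indicate whether their batches hit cell $c$. Put

$$Z=\sum_c(U_c-V_c)(U'_c-V'_c),$$

and let $W$ be the number of nonzero terms. With $C_1$ a large constant, the digests *match* if:

1. their frequencies on $\mathcal B$ are within $2/L$ in $\ell_1$;
2. each has at most $n/L$ repeats;
3. $d\,(Z+C_1\sqrt{\lambda W}+C_1\lambda)\le(\rho n/L)^2$.

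The monitor dies when a test block $i\ge3$ fails to match block 1 or block 2.

**Calibration.** Starting with payload 3, the first $s^9$ payload samples form $s^6$ stretches of length $s^3$. In each stretch the monitor picks a uniform symbol, measures its frequency $f$, and computes $\lfloor Kf\log(1/f)\rfloor$. Its estimate $\hat H$ is the average of these numbers.

**Output.** Each subsequent payload $i$ is stored until test block $i+1$ ends. Let $h$ be the largest $\hat H$ of a living monitor, or zero if none lives. Apply a fresh pairwise independent hash with $T\log K_0$ output bits to the payload. Release the first $\lfloor T(h-C_2)\rfloor^+$ of these bits, or all if there are fewer. Here $C_2$ is a large constant.

Each of the $O(L^2)$ monitors uses $O(nL^3)$ bits, and the payload uses $O(TL)$. The total is $O(sL^{11})$.

**Lemma 2 (Digests).** *Fix a monitor $(K,\rho)$.*

*(i) Fix $g$. Suppose two test blocks have constant laws $r$ and $q$ after hashing, with $\|r-q\|_1>C_3/L$ for a suitable constant $C_3$. Then they match with negligible probability.*

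*(ii) Suppose all samples have law $p$ and*

$$\max\{K,\ K^2c_p(s/\rho)\}\le\rho s^2/\lambda.\tag{2}$$

*Then, with probability $1-O(1/L)$ over $g$, $\mathcal S$ and the survey, each pair of test blocks matches except with negligible probability.*

**Lemma 3 (Living monitors do not overestimate).** *Let changes be at least $3T$ apart. Except with probability $O(NL^22^{-5\lambda})$, the following holds. If a monitor is alive after a test block $i$ that follows calibration, then $\hat H\le H(g(q))+O(1)$ for every law $q$ that fills one of the test blocks $3,\dots,i$. If the law is always $p$, then also $|\hat H-H(g_K(p))|=O(1)$.*

*Proof.* A payload and its two neighbouring test blocks contain at most one change. So every law occurring in a payload fills one of those two blocks. For the same reason, block 1 or block 2 has a constant hashed law $r$.

Fix $g$. By Lemma 2(i) and a union bound, the monitor survives no test block whose hashed law is constant and more than $C_3/L$ from $r$. We may therefore suppose that all hashed laws in the calibration are within $C_3/L$ of $r$, since otherwise the monitor is dead.

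Averaged over the chosen symbol, $Kf\log(1/f)$ is the entropy of the empirical law of the stretch. That law has expected $\ell_1$ distance at most $C_3/L+\sqrt{K/s^3}$ from $r$. By (1), each term of $\hat H$ has mean $H(r)\pm O(1)$. The $s^6$ terms are independent and lie in $[0,2s^2]$. So $|\hat H-H(r)|=O(1)$ except with negligible probability. Now apply (1) again, and use $H(g_K(q))\le H(g(q))$. ∎

*Proof (of Theorem 1(a)).* We start with security. Fix $g$, and let $h_i$ be the least value of $H(g(q))$ over the laws $q$ in payload $i$. The self-information of a hashed sample, truncated at $2\log K_0$, has mean at least $h_i-1/2$. By Hoeffding's inequality, the hashed payload takes a value of probability at most $2^{-T(h_i-1)}$, except with probability $e^{-\Omega(T/L^2)}$. By the leftover hash lemma, the first $\lfloor T(h_i-2)\rfloor^+$ bits of its hash are at negligible distance from uniform, jointly with the hash function.

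These payloads and their hash functions are independent of each other, and of everything that determines the output lengths. By Lemma 3, only such bits are released when $C_2$ is large. The total error is $O(NL^22^{-5\lambda})\le2^{-2\lambda}$.

For the rate, let $m$ attain the maximum in $K_p(s)$. Lemma 1 gives $m\le s^2/\lambda$. Choose powers of two

$$\rho\in\big(s/(2m),\,s/m\big],\qquad K\in\big(K_p(s)/4,\,K_p(s)/2\big].$$

This monitor exists and satisfies (2). With probability $1-O(1/L)$ it never dies and has $\hat H\ge H(g_K(p))-O(1)$. The survey, calibration and test blocks use an $O(1/L)$ fraction of the samples. Since $H(g_K(p))=O(L)$, each of these two losses costs $O(1)$. By Lemma 1, the rate is at least $\mathrm{Cap}(p,s)-O(1)$. ∎

*Remark 1 (Few public coins).* Newman's sampling argument [New91] reduces the coins to $O(\lambda+\log k)$ bits, non-explicitly. Rounding each law to within $2^{-4\lambda}$ leaves $\exp(\mathrm{poly}(k,2^\lambda))$ sources. Error and rate are averages over the coins of bounded quantities. By Hoeffding's inequality and a union bound, some list of $\mathrm{poly}(k,2^\lambda)$ coin strings preserves all these averages to within $2^{-2\lambda}$.

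### 3.2 The converse

Here and in Section 3.4, assume the hypotheses of Theorem 1(b) and reset

$$L=\log k,\qquad n=\lceil sL^3\rceil,\qquad K=L^{10}K_p(s).$$

A *window* is a run of $n$ consecutive samples.

**Lemma 4 (Output needs fresh entropy).** *Suppose a source has at most one change, and has law $q$ throughout a window. A secure generator with $s$ bits outputs more than $n(H(q)+4)$ bits in that window with probability at most $3\cdot2^{-\lambda}$.*

*Proof.* Let $q'$ be the average of $q$ and the uniform law. For $X\sim q$, the variable $\log(1/q'(X))$ lies in $[0,L+1]$ and has mean at most $H(q)+1$. By Hoeffding's inequality, the window lies in a fixed set of at most $2^{n(H(q)+2)}$ words, except with probability $2^{-\lambda}$.

Given the coins, these words and the $2^s$ states produce a list of at most $2^{s+n(H(q)+2)}$ outputs. A uniform string longer than $n(H(q)+4)$ is on the list with probability at most $2^{s-2n}\le2^{-\lambda}$. Security adds another $2^{-\lambda}$. ∎

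**Lemma 5 (An attack that goes unnoticed).** *There is a constant $C_4$ with the following property. Consider any device with $s$ bits of memory and any window. Let $\mathcal E$ be an event determined by the coins, the state before the window, and the samples in it.*

*Suppose $\Pr[\mathcal E]\le3\cdot2^{-\lambda}$ whenever the law is a relabeling of $p$ before the window, and from then on is some $q$ with $H(q)\le H^{[K]}(p)+C_4$. Then $\Pr[\mathcal E]=O(1/L)$ when the law is a uniformly random relabeling of $p$ and never changes.*

*Proof (of Theorem 1(b)).* Put $h=H^{[K]}(p)+C_4$, and let $\ell$ be the output length in a window. Run the generator on a random relabeling of $p$. Lemmas 4 and 5 give $\Pr[\ell>n(h+4)]=O(1/L)$. Lemma 4 also gives $\Pr[\ell>n(L+4)]\le3/N$. Hence

$$\mathbb E\min\{\ell,NL\}\le n(h+O(1)).$$

Cover the lifetime by $\lceil N/n\rceil$ windows. Since $L\le\lambda\le s$, we have $N\ge nL$, so the average rate is at most $h+O(1)$. Finally, $K\le K_p(sL^{10})$ by Lemma 1. ∎

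### 3.3 Proof of Lemma 2

We use the parameters of Section 3.1. Given $g$, $\mathcal S$ and the survey, the following hold except with negligible probability.

*Frequencies.* The frequencies on $\mathcal B$ have $\ell_1$ error at most $1/L$. Indeed, the mean error is at most $\sqrt{|\mathcal B|/(nL^5)}\le L^{-3/2}$, and McDiarmid's inequality applies.

*Cells.* The terms of $Z$ are independent, lie in $\{-1,0,1\}$, and have total second moment $\mathbb EW$. By the Bernstein and Chernoff inequalities, for large $C_1$,

$$\mathbb EZ\le Z+C_1\sqrt{\lambda W}+C_1\lambda\le\mathbb EZ+O\big(\sqrt{\lambda\,\mathbb EW}+\lambda\big).\tag{3}$$

For repeats we use two bounds on $Y=(\mathrm{Poisson}(u)-1)^+$:

$$\mathbb Ee^{-Y}\le e^{-\Omega(\mathbb EY)}\ \text{ for all }u,\qquad \mathbb Ee^{Y}\le e^{O(u^2)}\ \text{ for }u\le1.\tag{4}$$

The first holds because $-\ln(\mathbb Ee^{-Y})/\mathbb EY$ is positive, continuous, and tends to $1-1/e$ at both $0$ and $\infty$. The second follows from the Poisson series.

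**Part (i).** Put $a_x=1-e^{-nr_x}$ and $b_x=1-e^{-nq_x}$. We show what a match implies, outside events of negligible probability.

Condition 1 gives $\sum_{\mathcal B}|r_x-q_x|\le4/L$.

The expected number of repeats under $r$ is $\sum_{x\notin\mathcal B}(nr_x-a_x)$, a sum of nonnegative terms. By (4) and Markov's inequality, condition 2 forces it to be $O(n/L)$. The same holds for $q$.

For a cell $c$ of $x$, let $\delta_c=|e^{-nr_x/d_x}-e^{-nq_x/d_x}|$. Then $\mathbb EZ=\sum_c\delta_c^2$, and

$$d_x\delta_c=\Big|\int_{nr_x}^{nq_x}e^{-t/d_x}\,dt\Big|\ge|a_x-b_x|.$$

Condition 3, (3) and Cauchy–Schwarz give

$$\sum_{x\in\mathcal S\setminus\mathcal B}|a_x-b_x|\le\sqrt{d\,\mathbb EZ}\le\rho n/L.$$

The set $\mathcal S$ is independent of $\mathcal B$, and the summands lie in $[0,1]$. If $\sum_{x\notin\mathcal B}|a_x-b_x|>2n/L$, the sampled sum is this small with probability at most $e^{-\rho n/(4L)}$. That is negligible because $\rho s\ge\lambda/2$. Adding the bounds gives $\|r-q\|_1=O(1/L)$.

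**Part (ii).** Let $r=g_K(p)$ and $m=s/\rho$. Let $\mathcal T$ be the image of the $m$ most likely symbols. Then $\mathbb E\sum_{x\notin\mathcal T}r_x^2\le c_p(m)+1/K$. With probability $1-O(1/L)$, all survey estimates have error at most $1/(2s^2)\le1/K$ and, by Markov's inequality,

$$|\mathcal S\cap\mathcal T|\le Ls,\qquad\sum_{\mathcal S\setminus\mathcal T}r_x^2\le L\rho\Big(c_p(m)+\frac1K\Big),\qquad\sum_{\mathcal S}(2+Kr_x)\le3L\rho K.$$

Assume all this. Condition 1 follows from the frequency bound. Outside $\mathcal B$ we have $nr_x\le2/L^2$, so (4) gives condition 2.

Both $d$ and $|\mathcal S|$ are at most $3L\rho K$. Each cell of a stored symbol has probability at most $2/K$. The monitor stored the $n\ge|\mathcal S\cap\mathcal T|$ largest estimates in $\mathcal S\setminus\mathcal B$. So the $\ell_2$ norm of $r$ on the unstored symbols is at most its norm on $\mathcal S\setminus\mathcal T$ plus $2\sqrt{|\mathcal S|}/K$. By (2), the squared cell probabilities sum to

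$$O\big(L\rho(c_p(m)+1/K)\big)=O\big(L\rho^2s^2/(\lambda K^2)\big).$$

Now $\mathbb EW$ is at most $4n^2$ times this sum, and $\mathbb EZ=0$. Also $\lambda\le\rho s^2/K$. By (3), the left side of condition 3 is $O(L^{3/2}\rho^2ns)$. This is below $(\rho n/L)^2$ because $n=sL^4$. ∎

### 3.4 Proof of Lemma 5

Identify *symbols* with their ranks in $p$. A uniformly random permutation assigns them *labels*, which are what the device reads. Let $A$ consist of the coins and the state before the window.

**Step 1: the attack.** Put $u_x=2np_x$ and $v=2n/K=O(L^{-7})$. Call $x$ *light* if $0<p_x<1/K$. Independently give each light symbol weight $1/K$ with probability $u_xe^{-u_x}/(ve^{-v})\le1$, and weight zero otherwise. Other symbols keep weight $p_x$. Let $q$ be the normalized weights.

The expected light weight is within a factor $e^v$ of the original light mass. By Bernstein's inequality, it deviates from its mean by more than $1/L$ with probability $e^{-\Omega(K/L^2)}\le2^{-\lambda}$. Since $\log K=O(L)$, we get $H(q)\le H^{[K]}(p)+C_4$ outside this event.

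Give each symbol a Poisson count with mean $2n$ times its weight. Use the original weights in the *healthy* experiment $\mathsf P$, and the new ones in the *attacked* experiment $\mathsf Q$. In each, the counts are independent of each other, of the labeling and of $A$. We will prove that the laws of the pair ($A$, counts indexed by labels) satisfy

$$D(\mathsf P\|\mathsf Q)=O(\lambda/L).\tag{5}$$

This suffices. Arrange the counted occurrences in random order. Let $\mathcal E'$ be the event that there are at least $n$ of them and that $\mathcal E$ holds for the first $n$. Then $\mathsf Q(\mathcal E')\le4\cdot2^{-\lambda}$, and $\mathsf P(\mathcal E')$ is at least half the healthy probability of $\mathcal E$. Data processing gives $\mathsf P(\mathcal E')\ln(1/\mathsf Q(\mathcal E'))\le D(\mathsf P\|\mathsf Q)+1$. The lemma follows because $\lambda\ge L$.

Let $P_x,Q_x$ be the two laws of the count of $x$. They differ only for light $x$, where

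$$Q_x(j)=u_xe^{-u_x}v^{j-1}/j!\ \ge P_x(j)\qquad(j\ge1).$$

They agree at $j=1$, and $Q_x$ has mass at most $u_xv^2$ on $j\ge3$. Define

$$\theta_x=Q_x(2)-P_x(2)\le u_xv/2,\qquad\theta=\sum_x\theta_x\le nv,\qquad m_*=\frac{s^3}{\lambda K_p(s)},\qquad\gamma=\frac{nv}{m_*}.$$

Thus $\theta$ is the expected number of extra double occurrences. We have $\gamma=2n^2\lambda/(L^{10}s^3)$, so $\gamma n=O(\lambda/L)$. Lemma 1 gives $v^2\le\gamma$. It remains to bound the divergence by $O(\gamma n)$. We assume $\theta>0$, since otherwise the experiments coincide.

**Step 2: a ladder of scales.**

*Claim.* If $m\ge20n$ is an integer and $2m<m_*$, there is an integer $f\ge m$ with $p_{2f}\ge1/K$ and $n^2fp_{2f}^2\ge4nv\,m_*/m$.

At $2m$, the first term in the definition of $K_p(s)$ exceeds $K_p(s)$. The second term therefore does not, which means

$$c_p(2m)\ge\frac{m_*}{2mK_p(s)}\ge\frac2K.$$

Light symbols contribute at most $1/K$ to $c_p(2m)$. Split the other ranks into the intervals $(2f,4f]$ for $f=m,2m,4m,\dots$. There are at most $L$ intervals, and each contributes at most $2fp_{2f}^2$. So one of them has $p_{2f}\ge1/K$ and $fp_{2f}^2\ge m_*/(8LmK_p(s))$. Since $nv=2n^2/(L^{10}K_p(s))$, the claim follows.

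Start with $m_0=20n$. While $2m_j<m_*$, apply the claim to $m_j$ to get $f_j$. Let $F_j$ be the ranks in $(f_j,2f_j]$, and put $m_{j+1}=2f_j$. Stop at the first $J$ with $2m_J\ge m_*$, and let $F_J$ be the set of light symbols. These sets are disjoint, and $J\le L$.

If $J=0$, then $\theta\le\gamma m_*=O(\gamma n)$. Only count zero contributes positively to $D(P_x\|Q_x)$, so this divergence is $O(\theta_x+u_xv^2)$. Summing over $x$ proves (5).

Now let $J\ge1$, and define

$$B_j=nv\,m_*/m_j,\quad M_j=f_j/2\quad(j<J),\qquad B_J=2\theta,\quad M_J=\theta/v^2.$$

Then $B_0\ge\dots\ge B_J$. For $x\in F_j$ with $j<J$ we have $u_x\le1/10$, and the claim gives

$$P_x(2)\ge n^2p_x^2\ge4B_j/f_j.\tag{6}$$

Moreover,

$$\theta^2/B_j\le4\gamma\min\{M_{j-1},M_j\}\qquad(1\le j\le J).\tag{7}$$

For $j<J$, the left side is at most $\gamma m_j=4\gamma M_{j-1}\le4\gamma M_j$. For $j=J$ it equals $\theta/2$, which is at most both $\gamma m_J$ and $\gamma M_J$.

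**Step 3: another way to draw the counts.** Independently *hide* each symbol of $F_j$, $j<J$, with probability $1/2$. Hide each light $x$ with probability $\theta_x/v^2\le1/2$. All other symbols are *open*. A hidden symbol of $F_j$ has *type* $j$, and the expected number of these is $M_j$.

There are *links* $1,\dots,J$, where link $j$ connects types $j-1$ and $j$. A hidden symbol of type $i$ joins each adjacent link $j$ with probability $B_j/M_i$, these events being exclusive. Otherwise it is *idle* and has count zero. It is idle with probability at least $1/2$, by (6) and $B_J/M_J=2v^2$. So far the two experiments agree.

A member of link $j$ has count 0 or 2. The probability of count 2 is:

| | type $j-1$ | type $j$ |
|---|---|---|
| healthy | $\frac12+\theta/B_j$ | $\frac12-\theta/B_j$ |
| attacked | $\frac12$ | $\frac12$ |

Open symbols make up the remainder. Precisely, put

$$P'_x(j)=P_x(j)-\mathsf P(x\text{ is hidden with count }j),$$

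and define $Q'_x$ likewise. An open symbol draws its count from the normalized $P'_x$ or $Q'_x$.

These measures are nonnegative. At count zero they are at least $0.4$. At count two, (6) shows that they are at least $P_x(2)/2$ on $F_0,\dots,F_{J-1}$. For light $x$, the hidden mass at count two is $0$ in $\mathsf P$ and $\theta_x$ in $\mathsf Q$, so $P'_x(2)=Q'_x(2)=P_x(2)$. Hence the construction has the right count laws.

We now reveal additional information, which can only increase the divergence. Let $\mathcal O$ list the open symbols and their labels. For each hidden label $y$, let $\zeta_y$ be its link, or "idle". The triple $(A,\mathcal O,\zeta)$ has the same law in both experiments. Given this triple, the open counts and the hidden counts are independent, so their divergences add.

**Step 4: open counts.** Their contribution is $\sum_x\sum_jP'_x(j)\ln(P'_x(j)/Q'_x(j))$.

- For $x\in F_j$ with $0<j<J$, the biases of its two links cancel, so $P'_x=Q'_x$. The same equality holds outside the ladder.
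- For light $x$, the measures agree at counts 1 and 2, and $Q'_x\ge P'_x$ above 2. The contribution is $O(u_xv^2)$, for a total of $O(\gamma n)$.
- For $x\in F_0$, the measures differ by $\theta/f_0$ at counts 0 and 2. Bounding the divergence by $\chi^2$ and using (6) gives a total of $O(\theta^2/B_0)=O(\gamma m_0)=O(\gamma n)$.

**Step 5: hidden counts.** Let $t=(t_y)$ be the types of the hidden labels, and let $\Pi$ be its law given $(A,\mathcal O)$. Put $M=\sum_jM_j$ and $\mu(j)=M_j/M$. Let $\mu^\otimes$ be the product law on the hidden labels. We first show that

$$\mathbb E\,D(\Pi\|\mu^\otimes)\le s+O(L^2)=O(n).\tag{8}$$

Given $\mathcal O$ alone, $t$ is uniform among the vectors with the realized type counts $\tilde M_j$. Put $\tilde M=\sum_j\tilde M_j$. By the standard bound on the probability of a type class, its divergence from $\mu^\otimes$ is at most

$$(J+1)\ln(k+1)+\sum_j\tilde M_j\ln\frac{\tilde M_j}{\tilde M\mu(j)}\ \le\ (J+1)\ln(k+1)+\sum_j\frac{(\tilde M_j-M_j)^2}{M_j}.$$

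The last sum has mean at most $J+1$. Conditioning on $A$ adds $I(t;A\mid\mathcal O)\le s$, because the coins are independent of $(t,\mathcal O)$. This proves (8).

Fix $(A,\mathcal O)$ and order the hidden labels. In $\mathsf Q$, given $\zeta$, the counts of link members are independent and fair on $\{0,2\}$. Apply the chain rule to their healthy law. By convexity, we may condition the term of label $y$ also on $t_{<y}$. Earlier links and counts then carry no further information.

Let $\pi_y$ be the law of $t_y$ given $(t_{<y},\zeta_{>y})$, and put $r_j=\pi_y(j)/\mu(j)$. Under this conditioning, $y$ joins link $j$ with probability $B_j(r_{j-1}+r_j)/M$. If it does, its count equals 2 with probability

$$\frac12+\frac{\theta}{B_j}\cdot\frac{r_{j-1}-r_j}{r_{j-1}+r_j}.$$

A coin with probability $\frac12+b$ has divergence at most $4b^2$ from a fair one. So the term of $y$ is at most the expectation of

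$$\frac4M\sum_{j=1}^J\frac{\theta^2}{B_j}\,\frac{(r_{j-1}-r_j)^2}{r_{j-1}+r_j}\ \le\ 128\gamma\sum_{j=0}^J\mu(j)\big(\sqrt{r_j}-1\big)^2\ \le\ 128\gamma\,D(\pi_y\|\mu).\tag{9}$$

The first inequality uses (7) and $\frac{(a-b)^2}{a+b}\le4(\sqrt a-1)^2+4(\sqrt b-1)^2$. The second bounds squared Hellinger distance by divergence.

It remains to sum over $y$. Every type is idle with probability at least $1/2$. So $\zeta$ can be generated from $t_S$, where the random set $S$ contains each hidden label independently with probability $1/2$. By convexity, replacing $\zeta_{>y}$ with $t_{S\setminus\{y\}}$ can only increase $\mathbb ED(\pi_y\|\mu)$. The event $y\notin S$ is independent of $S\setminus\{y\}$ and has probability $1/2$. Hence

$$\sum_y\mathbb ED(\pi_y\|\mu)\le2\,\mathbb E\sum_{y\notin S}D\big(\mathrm{law}(t_y\mid t_{<y},t_S)\,\big\|\,\mu\big)\le2D(\Pi\|\mu^\otimes).$$

The last step is the chain rule, revealing $t_S$ first and then the other labels in order. By (8) and (9), the hidden counts contribute $O(\gamma n)$. This proves (5). ∎

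## 4 Applications to Low and High Entropy Regimes

### 4.1 Memory for True Random Number Generators

We prove Corollaries 1 and 2. In each, let $s$ be the claimed memory. We ignore integer rounding, which affects only constants.

**Upper bounds.** If $H_\alpha(p)\ge R$, then $\sum_ip_i^\beta\le2^{(1-\beta)R}$. Hence $p_i\le(2^{(1-\beta)R}/s)^{1/\beta}$ for $i>s$, and

$$c_p(s)\le2^{2R(1-\beta)/\beta}\,s^{1-2/\beta}.$$

Taking $m=s$ gives $K_p(s)\ge2^R$. Also

$$R-H^{[2^R]}(p)=\sum_ip_i\log^+(2^Rp_i)\le\frac{\log e}{\beta-1}\sum_ip_i(2^Rp_i)^{\beta-1}\le\frac{\log e}{\beta-1}.$$

Theorem 1(a) now gives the upper bound of Corollary 1.

In Corollary 2 we have $K_p(s)\ge k$. For the first value in the minimum, take $m=s$ and use $c_p(s)\le2^\Delta/k$. For the second, use Lemma 1. Since $H^{[k]}(p)\ge H(p)-\log e$, Theorem 1(a) applies again.

**Lower bounds.** In Corollary 1, restrict the generator to $k=\lceil2^{R+1}\rceil$ symbols. In both corollaries we then have $s^3\le k^2\lambda$. With $L=\log k$, define

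$$z_i=\frac{\nu}{\max\{i,s\}},\qquad\nu=\frac{s^{3/2}}{kL^2\sqrt\lambda},\qquad p_i=z_i+\frac{1-\|z\|_1}{k}.$$

For $1\le a\le2$, the bound $\sum_{i\le k}1/i\le L$ gives

$$\|z\|_a\le\frac{s^{1/2+1/a}}{kL\sqrt\lambda}.\tag{10}$$

In particular $\|z\|_1\le1/L$, so $p$ is a distribution with $H(p)\ge L-1$.

For $s\le m\le k/2$ we have $m\,c_p(m)=\Omega(\nu^2)$. For $m>k/2$ we have $s^3/(\lambda m)\le2k$. Therefore $K_p(s)=O(kL^2)$.

This source lies in the required class.

- In Corollary 1 with $\alpha\le2$, (10) gives $\|p\|_\alpha\le(1+1/L)k^{1/\alpha-1}$. So $H_\alpha(p)\ge R$ for large $R$. For $\alpha>2$ use the uniform law instead, which has $K_p(s)\le s^2/\lambda\le k$.
- In Corollary 2, (10) gives $\|p\|_2\le(1+2^{\Delta/2}/L)/\sqrt k\le\sqrt{2^\Delta/k}$.

Consider a secure generator with $s/L^{13}$ bits, which exceeds $\lambda$ for large $k$. By Theorem 1(b) and Lemma 1, its rate on some relabeling is at most

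$$\log K_p(s/L^3)+O(1)\le\log k-\log L+O(1).$$

This falls short of the required rate for large $k$. ∎

*Remark 2.* The relabeling in Theorem 1(b) is necessary. Identity to a known law can be tested at distance $\eta$ and error $2^{-\lambda}$ with $O((\sqrt{k\lambda}+\lambda)/\eta^2)$ samples [DGPP18]. If $p$ were hard-wired, this test could replace the monitors.

### 4.2 DDoS Detection

Model packet addresses as independent samples, and an attack as a change of their law. A firewall can study normal traffic for a long time, but must react quickly.

After calibration, the number $h$ in Section 3.1 is an online entropy estimate for this setting. Under the hypotheses of Theorem 1(a), its mean on normal traffic $p$ is at least $\mathrm{Cap}(p,s)-O(1)$. By Lemma 3, it is at most $H(q)+O(1)$ within $O(s\log^{10}s)$ packets of a change to $q$, except with probability $2^{-\lambda}$. For polylogarithmic $\lambda$, a drop in Shannon entropy can thus be tracked with delay and memory about $k^{2/3}$. Estimating it afresh takes $k/\log k$ packets.

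Conversely, assume the hypotheses of Theorem 1(b) with $k$ large. Suppose an $s$-bit detector stays silent with probability at least $1/2$ on every relabeling of $p$. Apply Lemma 5 to the event that it is silent during a window. Then, for some relabeling, some attack with entropy at most $\mathrm{Cap}(p,s\log^{10}k)+O(1)$ goes unreported for $s\log^3k$ packets with probability above $2^{-\lambda}$.

## 5 Conclusion

In the stated range of parameters, the rate of a testable generator is governed by the collision probabilities of the tails of its source. The result is asymptotic: we have not optimized the logarithmic factors or the polynomial warm-up. It remains open to treat attackers who choose the new law after seeing the coins or the output, and to find the memory needed when the loss per sample tends to zero.
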